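# Strategic Random Networks with Costly Upkeep

Claude

*Autonomous unpublished manuscript*

## When Dearer Friendships Raise Welfare

**Abstract.** In the Golub–Livne model, agents with private costs choose how much to socialize, and welfare stays bounded when the value of friends of friends is below a threshold $\tau_{\rm eq}$. We ask whether such a group can gain from making friendships more expensive to keep. Each link costs $\kappa$ to maintain, unprofitable links are dropped one at a time, and agents foresee the unraveling. For finitely many cost types, and equilibria in which active agents of the same type socialize equally, we find an explicit second threshold $\tau_*\le\tau_{\rm eq}$. Below it, large-population welfare is bounded uniformly in $\kappa$. Strictly between the two thresholds, the best large-population welfare, net of all costs, grows as $\kappa^2$. The ratio $\tau_*/\tau_{\rm eq}$ can be arbitrarily small.

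---

Online services have made it nearly free to keep in touch. One expects this to give people more friends and to leave them better off. The expectation seems especially safe in the model of Golub and Livne (2010a), where links benefit third parties and agents socialize too little. We show that it can fail by an arbitrarily large factor.

In that model, $n$ strangers choose socializing intensities, links form at random, and agents value friends and friends of friends. When the value $v_2$ of a friend of a friend is below a threshold $\tau_{\rm eq}$, degrees and welfare stay bounded as $n$ grows. This can happen even when the sociable agents would build a dense network if left to themselves. Most people they meet are unsociable and bring few contacts, so meeting people is not worth much.

Now let each link cost both parties $\kappa$ to maintain. When $\kappa$ is large, a friend is worth keeping only if she has about $\kappa/v_2$ friends herself. Agents with fewer are dropped, which may cause their friends to be dropped in turn. Anticipating this, some agents socialize more and others stay home. Can the improvement in the pool pay for the upkeep?

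Our first result describes large-population equilibria with positive welfare when $v_2<\tau_{\rm eq}$ and upkeep exceeds a friend's direct value. The network unravels to essentially its $k$-core, its largest subgraph of minimum degree at least $k$, where $k\approx\kappa/v_2$. The condition for socializing to be worth an individual's while turns out to be the condition that keeps the $k$-core from collapsing.

Our main result answers the question with an explicit threshold $\tau_*$ (Table 1). If $v_2<\tau_*$, no maintenance cost lifts welfare above a fixed bound. If $\tau_*<v_2<\tau_{\rm eq}$, there are equilibria in which degrees grow linearly in $\kappa$ and welfare grows quadratically, although the upkeep is pure waste. These statements let $n\to\infty$ first. They concern finitely many types, and equilibria in which all active agents of a type choose one intensity.

| | $v_2<\tau_*$ | $\tau_*<v_2<\tau_{\rm eq}$ |
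|---|---|---|
| $\kappa=0$ | bounded | bounded |
| $\kappa$ large and fixed | tends to $0$ | of order $\kappa^2$ |
| $\kappa=\gamma\sqrt n$, $\gamma$ small, two types | not treated | of order $n$ |

*Table 1. Best equilibrium welfare per agent as $n\to\infty$.*

Section 1 discusses earlier work and Section 2 sets out the model. Section 3 contains the two results above. Section 4 lets the maintenance cost grow with the population, and Section 5 concludes. Proofs are in the appendix.

## 1 Related Literature

The closest work is Section 5.3 of Golub and Livne (2010a), whose model builds on Cabrales, Calvó-Armengol, and Zenou (2011). They observe that a maintenance cost below $v_1-v_2$, where $v_1$ is the value of a friend, causes no severing and merely lowers $v_1$. They show that larger costs can destabilize their sparse networks, and they leave open how agents would socialize in anticipation. We use their model and their stability notion. A later version (Golub and Livne, 2010b) adds a stage of meeting friends of friends, and there sparse and thick equilibria can coexist. In the model used here there is no thick equilibrium below $\tau_{\rm eq}$ when $\kappa=0$. Other strategic foundations for random graphs include Dasaratha (2023) and Arieli, Baumann, and Hann-Caruthers (2025).

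The $k$-core is known to describe participation on a given network (Harkins, 2013; Bhawalkar et al., 2015). Its abrupt appearance in random graphs was established by Pittel, Spencer, and Wormald (1996), and we rely on the analysis of Janson and Luczak (2007). Elliott, Golub, and Leduc (2022) study investment ahead of a similar discontinuity in supply networks, and find that equilibrium can sit exactly at the point of collapse. Our equilibria with positive limiting welfare never do.

The idea that a wasteful requirement can benefit a group by screening out its least committed members is Iannaccone's (1992). Here no one sets a requirement: it arises from individual decisions to drop friends. Allmis and Merlino (2023) find that linking costs affect welfare non-monotonically in a public goods game. To our knowledge, the unbounded gains found here, and the threshold for them, are new.

## 2 The Environment

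**Basics.** Each of $n$ agents privately and independently draws a *sociability* $S$, equal to $s_h$ with probability $\pi_h>0$, where $s_1>\dots>s_m>0$. Agent $i$ chooses an intensity $x_i\in[0,1]$. Each link $ij$ forms independently with probability $x_ix_j$, giving an initial network $G$.

**Preferences.** Fix $v_1>v_2>0$ and $\kappa\ge0$. In a network $H$, agent $i$ has $d_i(H)$ friends and receives
$$b_i(H)=(v_1-\kappa)\,d_i(H)+v_2\cdot\#\{\text{agents at distance exactly 2 from } i\}.$$
If her sociability is $s$, she also pays $\frac1{2s}\big(\sum_{j\ne i}x_ix_j\big)^2$ for socializing.

**Timing.** After $G$ forms, links are severed one at a time. A link $ij$ may be severed if its removal strictly raises $b_i$ or $b_j$. When no such link remains, benefits are collected from the final network $H$. The order of severing may be random and may depend on $G$ and on earlier removals in any way that ignores agents' names. Our results hold for every such rule. When $\kappa=0$ nothing is severed, and this is the heterogeneous-agent game of Golub and Livne, with threshold
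$$\tau_{\rm eq}=\mathbb E[S]/\mathbb E[S^2].$$

**Equilibrium.** A *profile* has each agent of type $h$ independently choose $x_h$ with probability $\alpha_h$ (she is then *active*) and $0$ otherwise. We set $x_h=0$ if $\alpha_h=0$. An *equilibrium* is a profile from which no type gains by deviating to any $x\in[0,1]$. *Welfare* is an agent's ex ante expected payoff. Let $W(\kappa)$ be the upper limit, as $n\to\infty$, of the supremum of welfare over equilibria. Universal abstention is an equilibrium, so $W(\kappa)\ge0$.

**Comments on the Modeling Assumptions.** Severing is myopic, so that it stops exactly at the networks Golub and Livne call unilaterally stable. Socializing is forward-looking. We enlarge their class of pure symmetric equilibria only by letting an indifferent type abstain at random. This is natural because the risk of being dropped makes payoffs non-concave in effort.

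## 3 Socializing in Anticipation of Severing

### 3.1 Equilibrium

Let $\kappa>v_1$. If $ij$ lies on no *short cycle* (one of length three or four), it is worth $v_1-\kappa+v_2(d_j-1)$ to $i$. She keeps it exactly when $d_j\ge k$, where
$$k=1+\lceil(\kappa-v_1)/v_2\rceil\ge2 .$$
Write $\mathrm{Po}(t)$ for a Poisson variable of mean $t$, and put
$$Q(t)=\mathbb P(\mathrm{Po}(t)\ge k-1),\qquad g(t)=tQ(t)=\mathbb E[\mathrm{Po}(t);\,\mathrm{Po}(t)\ge k].$$
Informally, call a partner *viable* if she has $k-1$ lasting friends elsewhere. An agent who meets $\mathrm{Po}(t)$ viable partners keeps all of them if there are at least $k$, and none otherwise. She thus expects $g(t)$ friends.

Let $\lambda_k=\inf_{t>0}t/Q(t)$, and let $\mu_k$ be the minimizer, with $\mu_2=0$. The number $\lambda_k$ is the average degree at which a giant $k$-core appears in an Erdős–Rényi graph.

Given numbers $t_h$ and $\alpha_h$, let $T$ equal $t_h$ with probability $\pi_h\alpha_h$ and $0$ otherwise. Define
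$$q=\frac{\mathbb E\,g(T)}{\mathbb E\,T},\qquad w=v_1-\kappa+v_2\frac{\mathbb E[N(N-1);\,N\ge k]}{\mathbb E[N;\,N\ge k]},\qquad \theta=wq^2, \tag{1}$$
where $N\sim\mathrm{Po}(T)$ is mixed Poisson. Here $q$ is the chance that a partner is viable, and $w>0$ is the net value of a lasting friend.

**Theorem 1.** *Fix $\kappa>v_1$ and $v_2<\tau_{\rm eq}$. Every sequence of equilibria with $n\to\infty$ and welfare bounded away from zero has a subsequence with the following limits. Participation probabilities converge to some $\alpha_h$, and the expected initial degree of an active agent of type $h$ converges to $t_h/q$, with $q,w,\theta$ as in (1). Moreover:*

1. *$t_h$ maximizes $s_h\theta g(t)-t^2/2$ over $t\ge0$, and so does $0$ if $\alpha_h<1$. An active agent's expected final degree converges to $g(t_h)$, and her payoff converges to $q^{-2}\big(\theta g(t_h)-t_h^2/(2s_h)\big)$.*
2. *Each $t_h$ is either $0$ or at least $\mu_k$. Also $\alpha_1=1$ and $t_1>\mu_k$.*
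3. *Welfare converges to $\frac12(1-R)\,w\,\mathbb E\,g(T)$, where*
$$R=\frac{k(k-1)\,\mathbb P(N=k)}{\mathbb E\,g(T)}<1 .$$

The number $R$ measures fragility. When a link is cut, the agent at a given end has exactly $k$ friends with probability $k\,\mathbb P(N=k)/\mathbb E g(T)$, and she then loses the other $k-1$. So $R$ is the reproduction number of an unraveling cascade. By part 3, socializing costs absorb a share $(1+R)/2$ of net network benefits. They would absorb everything at exactly the point where cascades become critical.

### 3.2 Asymptotic Results

For large $k$, degrees are nearly deterministic, and the following heuristic identifies the threshold. An agent would like $sw$ friends but needs $k$. Put $\sigma=k/w$. She chooses $sw$ if $s\ge\sigma$, stretches to $k$ if $\sigma/2<s<\sigma$, and abstains if $s<\sigma/2$. Her degree is therefore $wD_\sigma(s)$, where
$$D_\sigma(s)=\max(s,\sigma)\,\mathbf 1\{s>\sigma/2\}.$$
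A friend is worth $v_2$ times the excess of her degree over $k$, and friends are sampled in proportion to degree. Consistency thus requires $v_2\Psi(\sigma)=1$, where
$$\Psi(\sigma)=\frac{\mathbb E[S\,(S-\sigma)_+]}{\mathbb E\,D_\sigma(S)}\quad(0\le\sigma<s_1),\qquad \Psi(\sigma)=0\quad(\sigma\ge s_1).$$

Note that $\Psi(0)=1/\tau_{\rm eq}$. On $[0,s_1)$ the function $\Psi$ is right-continuous. It decreases strictly, except for an upward jump at each point $2s_h$, where type $h$ leaves. Define
$$\tau_*=\frac1{\max_\sigma\Psi(\sigma)}=\frac1{\max\{\Psi(0),\Psi(2s_1),\dots,\Psi(2s_m)\}}\le\tau_{\rm eq},$$
and
$$u_\sigma(s)=\begin{cases}s/(2\sigma^2),& s\ge\sigma,\\[2pt] \big(1/\sigma-1/(2s)\big)_+,& s<\sigma.\end{cases}$$

**Theorem 2.**

1. *If $v_2<\tau_*$, then $\sup_{\kappa\ge0}W(\kappa)<\infty$, and $W(\kappa)=0$ for all large $\kappa$.*
2. *If $\tau_*<v_2<\tau_{\rm eq}$, then $W(\kappa)=\Theta(\kappa^2)$ as $\kappa\to\infty$. More precisely, the least $\sigma$ with $\Psi(\sigma)>1/v_2$ has the form $\sigma^*=2s_r$. For each large $\kappa$ and all sufficiently large $n$, there is an equilibrium in which types $h<r$ are active, type $r$ randomizes, and types $h>r$ abstain. As $n\to\infty$ and then $\kappa\to\infty$, an active agent of sociability $s$ has*
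$$\text{expected final degree }\ \frac{\kappa}{v_2}\Big(\max\Big\{\frac s{\sigma^*},1\Big\}+o(1)\Big),\qquad \text{payoff }\ \frac{\kappa^2}{v_2^2}\big(u_{\sigma^*}(s)+o(1)\big).$$
*Unless $1/v_2$ is one of the numbers $\Psi(2s_h)$, these equilibria are asymptotically the best:* $W(\kappa)\sim(\kappa/v_2)^2\,\mathbb E\,u_{\sigma^*}(S)$.

Compare these equilibria with $\kappa=0$, where every type's payoff is bounded. Types $h\ge r$ lose a bounded amount, while all other types gain without bound.

Reversed comparative statics often signal a critical-mass equilibrium, in which optimism feeds on itself. The equilibria above have the opposite feedback. If agents best respond to a common conjecture about $\theta$ that is slightly too high, all of type $r$ enters and the realized $\theta$ falls below its equilibrium value. If the conjecture is slightly too low, type $r$ leaves and the realized $\theta$ rises above it. This is the content of (7) in the appendix. We make no claim about other adjustment processes.

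The interval between the thresholds opens only when sociability is dispersed.

**Proposition 1.** *If $s_1\le3s_m$, then $\tau_*=\tau_{\rm eq}$. With two types, $\tau_*<\tau_{\rm eq}$ if and only if*
$$\pi_1<\frac{s_1-3s_2}{3(s_1-s_2)},$$
*and then $\tau_*=1/(s_1-2s_2)$. The ratio $\tau_*/\tau_{\rm eq}$ can be arbitrarily small.*

### 3.3 Social Networking Technology

Suppose one percent of agents have sociability $10$ and the rest have sociability $1$. Then $\tau_{\rm eq}\approx0.55$ and $\tau_*=0.125$. Take $v_2=1/4$ and $\kappa$ large. In the equilibrium of Theorem 2, sociable agents have about $20\kappa$ friends. Some of the others take part, with about $4\kappa$ friends each. Welfare is about $\kappa^2/5$.

A service that halves the cost of keeping in touch therefore halves these degrees and removes three quarters of welfare. A small increase in $v_2$ also does harm, because it leaves $\sigma^*$ unchanged and the leading terms depend only on $\kappa/v_2$. Both changes make agents willing to keep friends who have fewer contacts, and that weakens the screening on which the network depends.

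## 4 Extension: Maintenance Costs That Grow with the Population

In the high-intensity regime of Golub and Livne, degrees are of order $\sqrt n$ and welfare is of order $n$. Upkeep of order $\sqrt n$ can produce these magnitudes below $\tau_{\rm eq}$. Let $m\ge2$ and
$$\Gamma(f)=f\big(v_2e^{-f^2/\pi_1}-1/s_1\big).$$

**Theorem 3.** *Suppose $f>0$ and $\gamma=\Gamma(f)$ satisfy $\Gamma'(f)\ne0$ and $\gamma>2s_2v_2(v_2f-\gamma)$. Let $\kappa=\gamma\sqrt n$. For all large $n$ there is a strict pure equilibrium in which only type 1 socializes, its expected degree is $(f+o(1))\sqrt n$, and welfare is $\Theta(n)$. With probability tending to one, no link is severed and the active agents form a connected network.*

*If $v_2(s_1-2s_2)>1$, every sufficiently small $\gamma>0$ arises in this way. With two types, this covers the whole interval $\tau_*<v_2<\tau_{\rm eq}$.*

No outcome gives an agent more than $v_1n$. These equilibria therefore attain a fixed fraction of what a planner could achieve with free upkeep. For small $f$ they are of the critical-mass kind, since $\Gamma'(f)>0$. When $v_2s_1>1$ and $s_2$ is small enough, the hypotheses also hold at points with $\Gamma'(f)<0$.

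## 5 Concluding Remarks

When people cannot choose whom they meet, the decision to keep or drop a friend is their only means of selection. Maintenance costs make that selection strict. Theorem 2 identifies when the resulting gains are unbounded, for all $v_2<\tau_{\rm eq}$ except the boundary value $v_2=\tau_*$.

We have not treated equilibria in which a type mixes over several positive intensities, or farsighted severing. We also do not know whether, with three or more types, upkeep of order $\sqrt n$ yields welfare of order $n$ throughout $(\tau_*,\tau_{\rm eq})$.

## Appendix

Below, $c$ and $C$ are positive constants independent of $n$, and "whp" means with probability tending to one.

**Preliminaries.** Let $X$ be a random agent's intensity under a profile. An agent of sociability $s$ who plays $x$ earns
$$B_n(x)-\frac{x^2\Lambda_n}{2s},\qquad B_n(x)=\mathbb E\,b_i(H),\qquad \Lambda_n=\mathbb E\Big(\sum_{j\ne i}X_j\Big)^2 .$$
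Equilibrium payoffs are nonnegative and nondecreasing in $s$. If welfare is positive, type 1 therefore has a positive payoff, so $\alpha_1=1$ and $x_1>0$. Adding the incentive constraints of types $1$ and $h$ then gives $x_h\le x_1$. Counting paths of length one and two gives
$$B_n(x_1)\le v_1nx_1^2+v_2(nx_1^2)^2. \tag{2}$$
As computed by Golub and Livne, the expected number of friends of friends in $G$ is
$$(n-1)\,\mathbb E\Big[(1-xX)\Big(1-\big(1-xX\,\mathbb E[X^2]\big)^{n-2}\Big)\Big]. \tag{3}$$

Call $l\neq i$ a *private contact* of $i$ through $j$ if $l$ is linked to $j$, but neither to $i$ nor to another friend of $i$. The marginal value of $ij$ to $i$ is
$$v_1-\kappa+v_2\cdot\#\{\text{private contacts through }j\}-v_2\mathbf 1\{i,j\text{ have a common friend}\}. \tag{4}$$
This is at most $v_1-\kappa+v_2(d_j-1)$, with equality if $ij$ is on no short cycle. So when $\kappa>v_1$, every non-isolated agent in $H$ has degree at least $k$.

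We need three lemmas. The first concerns the individual's problem.

**Lemma 1.**

(a) *$Q(t)-tQ'(t)$ is negative on $(0,\mu_k)$ and positive on $(\mu_k,\infty)$.*

(b) *Let $k\ge3$, and consider maximizing $yg(t)-t^2/2$ over $t\ge0$. Zero is optimal if and only if $y\le\lambda_k/2$. A positive maximizer exists if and only if $y\ge\lambda_k/2$. It is then the unique solution $t_k(y)\ge\mu_k$ of $g'(t)/t=1/y$, and the second derivative of the objective is negative there. The function $g'(t)/t$ is strictly decreasing on $[\mu_k,\infty)$, and $t_k(\lambda_k/2)=\mu_k$.*

(c) *As $k\to\infty$, each of $\lambda_k/k$, $\mu_k/k$ and $Q(\mu_k)$ tends to $1$. Also $t_k(y)/\max(y,k)\to1$ uniformly in $y\ge\lambda_k/2$.*

*Proof.* (a) Since $Q'(t)=\mathbb P(\mathrm{Po}(t)=k-2)$, $Q''$ is positive before $k-2$ and negative after it. The function $Q-tQ'$ starts at $0$, has derivative $-tQ''$, and tends to $1$. It has the sign of $(t/Q)'$. This proves (a), and shows that $\mu_k>k-2$ when $k\ge3$.

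(b) The objective equals $t^2(yQ(t)/t-1/2)$, which gives the two equivalences and the value of $t_k(\lambda_k/2)$. At a positive maximizer, $yg'(t)=t$ and the value is $\frac{yt}2(Q-tQ')\ge0$. Hence $t\ge\mu_k$. On $[\mu_k,\infty)$, the function $g'/t=Q/t+Q'$ has negative derivative. This gives uniqueness and the second-order condition.

(c) We have $k-2\le\mu_k\le\mu_k/Q(\mu_k)=\lambda_k$, and $Q((1+\varepsilon)k)\to1$ for each $\varepsilon>0$. The first three limits follow. Next, $t=t_k(y)$ satisfies $t\ge\mu_k$ and $t=y(Q+tQ')\ge yQ(\mu_k)$. Finally, $tQ'(t)=(k-1)\mathbb P(\mathrm{Po}(t)=k-1)\to0$ uniformly over $t\ge(1+\varepsilon)k$. So either $t\le(1+\varepsilon)k$ or $t\le(1+o(1))y$. ∎

The second lemma computes limiting benefits. We cannot assume that equilibrium avoids the critical point of the $k$-core, so the lemma allows the extent of unraveling to be random.

Fix $\kappa>v_1$. Take profiles along which $\sqrt n\,x_h$ and $\alpha_h$ have finite limits, so that $\sqrt nX$ converges in law to some $Z$, and suppose $\mathbb EZ>0$. Put $A=Z\,\mathbb EZ$, the limiting expected initial degree, and
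$$\varphi(q)=\mathbb E[A\,Q(qA)]/\mathbb EA,\qquad q\in[0,1].$$
Let $w(q)$ be the expression for $w$ in (1) with $T=qA$. It is positive, continuous and bounded on $(0,1]$. Terms containing $w(0)$ are read as zero.

**Lemma 2.** *We have $|B_n(y/\sqrt n)|\le C\min(y,y^k)$. Along a subsequence, there is a probability measure $\nu$ on the fixed points of $\varphi$ such that*
$$B_n(y/\sqrt n)\to\int w(q)\,g(qy\,\mathbb EZ)\,\nu(dq)$$
*locally uniformly in $y\ge0$, together with all derivatives. The expected final degree converges to $\int g(qy\,\mathbb EZ)\,\nu(dq)$. If the largest fixed point $\hat q$ is positive and $\varphi'(\hat q)<1$, then $\nu$ is the point mass at $\hat q$.*

*Proof.* We have $|b_i(H)|\le C\,\mathbf 1\{d_i(G)\ge k\}\sum_{j:ij\in G}d_j(G)$. Given the intensities and $i$'s links, each $d_j(G)$ has bounded mean. So $|B_n|\le C\,\mathbb E[d_i(G);d_i(G)\ge k]\le C\min(y,y^k)$.

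*Step 1: $H$ is a core.* Let $\Delta$ be the set of severed links that lie on short cycles of $G$. Then the links of $H$ form the $k$-core of $G-\Delta$. They lie in that core by (4). Conversely, the first link of that core to be severed would lie on no short cycle and have both ends of degree at least $k$, which (4) rules out.

*Step 2: a law of large numbers.* For a subgraph $J$ of $G$, set
$$Y_d(J)=\frac1n\sum_{i:\,d_i(G)=d}\ \sum_{j:\,ij\in J}\big[v_1-\kappa+v_2(d_j(J)-1)\big],$$
$$\bar Y_d(q)=\mathbb P(\mathrm{Po}(A)=d)\;w(q)\;\mathbb E[\mathrm{Bin}(d,q);\,\mathrm{Bin}(d,q)\ge k].$$
Call $q$ *admissible* if it is a fixed point of $\varphi$ and, under the lemma's last hypothesis, equals $\hat q$. Fix $\varepsilon>0$. Call $J$ *typical* if some admissible $q$ has $|Y_d(J)-\bar Y_d(q)|\le\varepsilon$ for all $d\le1/\varepsilon$. We claim that $H$ is typical whp.

We first pass to the configuration model by a standard route (Britton, Deijfen, and Martin-Löf, 2006; Janson, 2010). Replacing each link probability $p_{ij}$ by $p_{ij}/(1+p_{ij})$ changes the law of $G$ by $o(1)$ in total variation, because the squared Hellinger distances sum to $O(\sum p_{ij}^3)=O(1/n)$. A graph then has probability proportional to $\prod_i x_i^{d_i}$, so $G$ is uniform given its degrees.

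The empirical degree distribution converges in probability to $\mathrm{Po}(A)$, with its first two moments, and the maximum degree is at most $\log n$ whp. Condition on degree sequences with these properties. When $\sum d_i=\Theta(n)$ and $\sum d_i^2=O(n)$, a uniform pairing of half-edges is simple with probability bounded away from zero (Janson, 2009, Corollary 1.2). So events of vanishing probability for the pairing have vanishing probability for $G$.

Janson and Luczak (2007, Sections 3–5) find the $k$-core of the pairing by repeatedly deleting links at vertices of degree below $k$. They give the half-edges independent unit exponential lifetimes and run the deletions so that the following hold, uniformly over times $-\log q$ up to the stopping time.

- (i) A vertex still has degree at least $k$ exactly when at least $k$ of its half-edges are alive, and those are then its undeleted half-edges.
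- (ii) The fraction of vertices with initial degree $d$ and $\ell$ living half-edges is $\mathbb P(\mathrm{Po}(A)=d)\,\mathbb P(\mathrm{Bin}(d,q)=\ell)+o_p(1)$.
- (iii) The number of undeleted half-edges is $nq^2\,\mathbb EA+o_p(n)$.

Given the history, the half-edges left at the end are uniformly paired.

By (i)–(iii), the number of undeleted half-edges at vertices of degree below $k$ is
$$n\,\mathbb E[A]\,q\,(q-\varphi(q))+o_p(n).$$
The process stops when these run out, so it stops within $o_p(1)$ of a fixed point. Under the last hypothesis, $\varphi(q)>q$ just below $\hat q$, so it stops within $o_p(1)$ of $\hat q$.

For the core, $nY_d$ has the form $\sum_eF(e)F^*(e')$. The sum runs over the $M$ remaining half-edges, $e'$ is the partner of $e$, $F$ is an indicator, and $F^*=O(\log n)$. If $M>0$, its conditional mean is $(\sum F)(\sum F^*)/M+O(\log n)$. Switching two pairs changes it by $O(\log n)$, so by Azuma's inequality it is within $o_p(n)$ of that mean. By (ii) and the uniform integrability of squared degrees, $Y_d=\bar Y_d(q)+o_p(1)$. Thus the $k$-core of $G$ is typical whp.

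It remains to allow for $\Delta$. A first-moment count shows that the short cycles of $G$ are whp disjoint and have bounded expected number. It therefore suffices to treat the case of at most $\ell_0$ of them, for each fixed $\ell_0$.

Specify, by their half-edges, a family $\mathcal C$ of at most $\ell_0$ disjoint short cycles and a subset $\Delta$ of their links. Conditional on $\mathcal C$ being present, the other half-edges are uniformly paired. Remove $\Delta$ and run the process on those other half-edges, deleting each remaining link of $\mathcal C$ as soon as one of its ends has degree below $k$. Statements (ii) and (iii) are unaffected, and (i) can fail only at the at most $4\ell_0$ vertices of $\mathcal C$. So the core of $G-\Delta$ is atypical with conditional probability $o(1)$, uniformly in $(\mathcal C,\Delta)$. The expected number of pairs $(\mathcal C,\Delta)$ with $\mathcal C$ present is bounded, since $\sum d_i^2=O(\sum d_i)$. A union bound and Step 1 prove the claim.

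*Step 3: deviations.* Letting $\varepsilon\to0$ slowly gives random admissible $q_n$ with $Y_d(H)-\bar Y_d(q_n)\to0$ in probability for each $d$. Let $\nu$ be a subsequential limit of their laws. The inner sum in $Y_d(H)$ equals $b_i(H)$ unless $i$ is on a short cycle. The averages involved are bounded by $Cn^{-1}\sum_j d_j(G)^2$, which is bounded in $L^2$. By exchangeability, when agent $i$ follows the profile,
$$\mathbb E[b_i(H);\,d_i(G)=d]\to\int\bar Y_d\,d\nu .$$

Now let her play $y/\sqrt n$. The law of $H$ given $G$ is unchanged. On $\{d_i(G)=d\}$, the joint law of $G$ and the others' intensities is multiplied by
$$\frac{y^d\prod_j(1-yX_j/\sqrt n)}{\mathbb E_{Z_n}\big[Z_n^d\prod_j(1-Z_nX_j/\sqrt n)\big]},$$
where $j$ runs over her non-neighbors and $Z_n$ is an independent copy of $\sqrt nX$. For fixed $d$ and $y$ this ratio is bounded. It converges in probability to $\mathbb P(\mathrm{Po}(y\,\mathbb EZ)=d)/\mathbb P(\mathrm{Po}(A)=d)$.

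Sum over $d$, noting that the terms are dominated by $Cd\,(Cy)^d/d!$. Poisson thinning gives the stated limit pointwise in $y$. Taking $F^*=1$ gives the statement about degrees.

Finally, $B_n(y/\sqrt n)$ is a polynomial in $y$. Expanding over $i$'s possible neighbor sets bounds it by $Ce^{C|y|}$ for complex $y$. Vitali's theorem gives locally uniform convergence with all derivatives. The same applies to the expected final degree. ∎

The third lemma shows that a bounded maintenance cost cannot support unbounded degrees below $\tau_{\rm eq}$. Its last step is the argument of Golub and Livne (2010a, Lemma 1).

**Lemma 3.** *Let $v_2<\tau_{\rm eq}$ and $\bar\kappa<\infty$. Then $nx_1^2$ is bounded over all $n$, all $\kappa\le\bar\kappa$, and all equilibria with positive welfare.*

*Proof.* Suppose $L=nx_1^2\to\infty$ along a sequence. Benefits are at most $v_1n$ and type 1's cost is at least $cL^2$, so $L=O(\sqrt n)$. Pass to a subsequence along which $L^2/n\to\eta$, $x_h/x_1\to\xi_h$, and the $\alpha_h$ converge. Let $\Xi$ be the limit in law of $X/x_1$. We claim that whenever $\xi^{(n)}\to\xi\ge0$,
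$$\frac{B_n(\xi^{(n)}x_1)}{L^2}\to\beta(\xi):=\frac{v_2}{\eta}\,\mathbb E\big[1-e^{-\eta\xi\Xi\,\mathbb E[\Xi^2]}\big], \tag{5}$$
where the right side is read as its limit when $\eta=0$.

Direct friends contribute $O(L)$, so without severing (5) follows from (3). Severing cannot enlarge the set of agents within distance two, which settles the case $\xi=0$.

Let $\xi>0$, fix $0<\delta<\min(\xi,1)$, and call an agent *big* if her intensity is at least $\delta x_1$. Paths $i$–$j$–$l$ from the deviator $i$ with $j$ or $l$ not big have expected number at most $C\delta L^2$, with $C$ independent of $\delta$. Outside an exponentially unlikely event there are at least $\pi_1n/2$ big agents. Condition on such intensities. It suffices to show that a given path $i$–$j$–$l$ of big agents, conditional on being present, survives with probability $1-o(1)$, uniformly.

Fix an integer $K\geq2$ with $v_2(K-1)\ge\bar\kappa$. By (4), no agent severs a link that gives her at least $K-1$ private contacts. All link probabilities are at most $CL/n$, and those between big agents are at least $\delta^2L/n$.

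*Case 1: $L\ge\log^2n$.* Take big agents $i'$ and $j'$, and expose the neighbors of $i'$. There are at most $2CL$ of them, except with probability $e^{-cL}$. Each remaining big agent is independently a private contact of $i'$ through $j'$ with probability at least
$$(\delta^2L/n)(1-CL/n)^{2CL}\ge cL/n.$$
So there are at least $K$ such agents, except with probability $e^{-cL}$. The failure probability remains $o(1)$ after a union bound over pairs and conditioning on the path. Hence whp no link between big agents can be the first such link severed.

*Case 2: $L<\log^2n$.* Take the graph on the big agents other than $i,j,l$, and discard those lying on short cycles of $G-\{i,j,l\}$. Whp this discards only polylogarithmically many links and leaves at least $cnL$. Passing to the $K$-core removes at most $Kn$ more. By Markov's inequality the squared degrees sum to at most $nL^{5/2}$ whp. By Cauchy–Schwarz, the core then has at least $cn/\sqrt L$ vertices.

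This core is independent of the links at $i,j,l$, so whp each of the three has at least $K$ neighbors in it. The probability that one of the three lies on a short cycle is $O(L^4/n)$. Thus whp the path belongs to a subgraph of minimum degree at least $K$ with no link on a short cycle of $G$. No link of that subgraph can be the first of its links severed. This proves (5).

Payoffs divided by $L^2$ therefore converge to $\beta(\xi)-\xi^2(\mathbb E\Xi)^2/(2s)$. Since $\beta'(0)>0$, every type earns a positive payoff and participates fully, and $\xi_h>0$ satisfies the first-order condition. That condition can be written
$$s_h=\frac{\mathbb E\Xi}{v_2\,\mathbb E[\Xi^2]}\,\xi_h\,\rho(\xi_h),\qquad \rho(\xi)=\frac{\mathbb E\Xi}{\mathbb E\big[\Xi e^{-\eta\xi\Xi\,\mathbb E[\Xi^2]}\big]} .$$
The function $\rho$ is nondecreasing and at least $1$. Hence
$$\frac{\mathbb E[S^2]}{\mathbb ES}\ \ge\ \frac{\mathbb E\Xi}{v_2\,\mathbb E[\Xi^2]}\cdot\frac{\mathbb E[\Xi^2\rho(\Xi)]}{\mathbb E[\Xi\rho(\Xi)]}\ \ge\ \frac1{v_2}.$$
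The last step is Chebyshev's association inequality under the size-biased law of $\Xi$. So $v_2\ge\tau_{\rm eq}$, a contradiction. ∎

**Proof of Theorem 1.** By Lemma 3 and (2), $nx_1^2$ is bounded above and away from zero. Pass to a subsequence as in Lemma 2. Then $\Lambda_n/n\to(\mathbb EZ)^2$. Write $a=y\,\mathbb EZ$ for expected initial degree. The limiting choice $a_h$ of type $h$ maximizes
$$\int w(q')\,g(q'a)\,\nu(dq')-\frac{a^2}{2s_h},$$
and so does $0$ if $\alpha_h<1$. If $a_h>0$, the first-order condition shows that the maximum equals
$$\frac12\int w(q')\,q'a_h\big[Q(q'a_h)-q'a_h\,Q'(q'a_h)\big]\,\nu(dq'). \tag{6}$$

Let $q$ be the largest point in the support of $\nu$. It is positive because type 1's payoff is positive. Expression (6) is nonnegative, and positive for $h=1$. By Lemma 1(a), $qa_h\ge\mu_k$ whenever $a_h>0$, and $qa_1>\mu_k$.

By Lemma 1(a) again, $\varphi(q')/q'$ has negative derivative on $[q,1]$. Since $\varphi(q)=q$, it follows that $q$ is the largest fixed point and that $\varphi'(q)<1$. Lemma 2 now shows that $\nu$ is the point mass at $q$.

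Put $t_h=qa_h$. The equation $\varphi(q)=q$ is the first formula in (1), and parts 1 and 2 follow. For part 3, average (6) over the population and use $t^2Q'(t)=k(k-1)\,\mathbb P(\mathrm{Po}(t)=k)$. ∎

**Proof of Theorem 2.** *Upper bounds.* Let $v_2<\tau_{\rm eq}$. Take any sequence $\kappa\to\infty$ with $W(\kappa)>0$. For each $\kappa$, take a limit from Theorem 1 with welfare $W(\kappa)$.

Type 1 is active, so $s_1\theta\ge\lambda_k/2$. Pass to a subsequence along which $k/\theta\to\sigma\in[0,2s_1]$ and each type's probability of choosing a positive $t$ converges. By Lemma 1, types with $s_h>\sigma/2$ eventually participate fully, and types with $s_h<\sigma/2$ eventually abstain. Positive choices satisfy $t_h/\theta\to\max(s_h,\sigma)$. So $T/\theta$ converges in law to a variable $D$ that equals $D_\sigma(S)$, except that part of a type with $s_h=\sigma/2$ may take the value $\sigma$.

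Every positive $t_h$ has $Q(t_h)\ge Q(\mu_k)\to1$. Hence $q\to1$, and the ratio in the formula for $w$ is $(1+o(1))\,\mathbb E[T^2]/\mathbb ET$. Divide that formula by $\theta=wq^2$ and use $\kappa\sim v_2k$:
$$1=v_2\Big(\frac{\mathbb E[D^2]}{\mathbb ED}-\sigma\Big)=v_2\,\frac{\mathbb E[S(S-\sigma)_+]}{\mathbb ED}\le v_2\Psi(\sigma).$$
This is impossible if $v_2<\tau_*$, so in that case $W(\kappa)=0$ for all large $\kappa$. Lemma 3 and (2) bound $W$ on bounded sets of $\kappa$. This proves part 1.

Now let $\tau_*<v_2<\tau_{\rm eq}$. Since $\Psi(0)<1/v_2$ and $\Psi$ decreases strictly between its jumps, both
$$\sigma_0=\min\{\sigma:\Psi(\sigma)\ge1/v_2\}\quad\text{and}\quad\sigma^*=\min\{\sigma:\Psi(\sigma)>1/v_2\}$$
exist and are jump points in $(0,s_1)$. Thus $\sigma^*=2s_r$ with $r\ge2$, and
$$\Psi(\sigma^*-)<1/v_2<\Psi(\sigma^*).$$
The limit $\sigma$ above is at least $\sigma_0$. By part 1 of Theorem 1, payoffs divided by $k^2$ tend to $u_\sigma(s_h)$, which is nonincreasing in $\sigma$. Hence
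$$\limsup_{\kappa\to\infty}W(\kappa)/k^2\le\mathbb E\,u_{\sigma_0}(S).$$
Also $\sigma_0=\sigma^*$ unless $\Psi(\sigma_0)=1/v_2$. It remains to construct the equilibria.

*Construction.* Put $\theta^*=\lambda_k/(2s_r)$ and $t_h^*=t_k(s_h\theta^*)$ for $h\le r$. Then $t_r^*=\mu_k$, and $t_h^*>\mu_k$ for $h<r$.

For $\mathbf t=(t_1,\dots,t_r)$ near $\mathbf t^*$ and $\alpha\in[0,1]$, let types $h<r$ be active, type $r$ be active with probability $\alpha$, and the rest abstain. Define $q$, $w$ and $\theta(\mathbf t,\alpha)$ by (1). As $\kappa\to\infty$ we have $k/\theta^*\to\sigma^*$, and the computation above gives
$$\theta(\mathbf t^*,0)/\theta^*\to v_2\Psi(\sigma^*),\qquad \theta(\mathbf t^*,1)/\theta^*\to v_2\Psi(\sigma^*-).$$
Fix any $\kappa$ large enough that $k\ge3$ and
$$\theta(\mathbf t^*,1)<\theta^*<\theta(\mathbf t^*,0). \tag{7}$$

To $(\mathbf t,\alpha)$ attach the profile with $\sqrt nX=Z=A/\sqrt{\mathbb EA}$, where $A=T/q$. Then $q$ is a fixed point of $\varphi$. At $\mathbf t=\mathbf t^*$, and for every $\alpha$, the function $\varphi(q')/q'$ has negative derivative on $[q,1]$. By compactness this persists for $\mathbf t$ in a small closed box around $\mathbf t^*$. So the last assertion of Lemma 2 applies there. It applies along every convergent sequence of parameters, so the convergence is uniform in $(\mathbf t,\alpha)$.

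Index a deviation $y/\sqrt n$ by $t=qy\,\mathbb EZ$. Up to a positive factor, type $h$'s payoff is $s_hM_n(t)-t^2/2$, where
$$M_n(t)=\frac{nq^2(\mathbb EZ)^2}{\Lambda_n}\,B_n(y/\sqrt n)\ \to\ \theta(\mathbf t,\alpha)\,g(t)$$
with all derivatives. Consider the following $r+1$ equations, which are continuous in $(\mathbf t,\alpha)$:
$$\frac{t_rM_n'(t_r)}{M_n(t_r)}=2,\qquad \frac{s_hM_n'(t_h)}{t_h}=\frac{2s_rM_n(t_r)}{t_r^2}\quad(h<r),\qquad \frac{2s_rM_n(t_r)}{t_r^2}=1. \tag{8}$$
Together they say that each $t_h$ satisfies its first-order condition and that type $r$ earns zero.

In the limit, the differences between the two sides are, up to positive factors,
$$t_rQ'(t_r)-Q(t_r),\qquad \frac{s_hg'(t_h)}{t_h}-\frac{2s_rQ(t_r)}{t_r},\qquad \theta(\mathbf t,\alpha)\frac{2s_rQ(t_r)}{t_r}-1 .$$
Note that $2s_rQ(\mu_k)/\mu_k=1/\theta^*$. Take the box given by $|t_h-t_h^*|\le\varepsilon$ for $h<r$, $|t_r-\mu_k|\le\varepsilon'$, and $\alpha\in[0,1]$. Choose first $\varepsilon$ and then $\varepsilon'$ small. Each expression then has strictly opposite signs on a pair of opposite faces:

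- the first on the two $t_r$-faces, by Lemma 1(a);
- the second on the two $t_h$-faces, by Lemma 1(b);
- the third on the two $\alpha$-faces, by (7).

These signs persist for large $n$. The Poincaré–Miranda theorem gives a solution of (8), with $0<\alpha<1$. Every limit point of these solutions has $\mathbf t=\mathbf t^*$ and $\theta(\mathbf t^*,\alpha)=\theta^*$.

We check that the choices are globally optimal. Since $|M_n(t)|\le C\min(t,t^k)$ and $k\ge3$, payoffs are negative at all positive $t$ outside a fixed interval $[c,C']$. On that interval, the objective of type $h\le r$ converges in $C^2$ to $s_h\theta^*g(t)-t^2/2$. By Lemma 1(b), this has the unique, nondegenerate maximizer $t_h^*$ there. So for large $n$ the critical point $t_h$ is the best positive choice. Its payoff is positive for $h<r$ and zero for $h=r$. Less sociable types therefore strictly prefer to abstain.

The profile is thus an equilibrium. Its limiting degrees and payoffs are $g(t_h^*)$ and $q^{-2}\big(\theta^*g(t_h^*)-(t_h^*)^2/(2s_h)\big)$. Lemma 1(c) gives the stated asymptotics, and hence the lower bound on $W$. ∎

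**Proof of Proposition 1.** Since $\mathbb E[S;S>\sigma]\le\mathbb ED_\sigma(S)$, we have $\Psi(\sigma)\le(s_1-\sigma)_+$. If $s_1\le3s_m$, this gives $\Psi(2s_h)\le s_m\le\Psi(0)$ for every $h$.

With two types, $\Psi(2s_2)=(s_1-2s_2)_+$. This exceeds $\mathbb E[S^2]/\mathbb ES$ exactly when $\pi_2(s_1-3s_2)>2\pi_1s_1$, which is the stated condition. If $s_1>3s_2$ and $\pi_1\to0$, then $\tau_*/\tau_{\rm eq}\to s_2/(s_1-2s_2)$, which can be arbitrarily small. ∎

**Proof of Theorem 3.** Since $v_2f-\gamma>0$, the hypothesis implies $\gamma>0$. Let type 1 play $x$ with $n\pi_1x^2=\tilde f\sqrt n$, where $|\tilde f-f|\le\varepsilon$, and let the other types abstain. Index a deviation $y$ by $a$, where $n\pi_1xy=a\sqrt n$. Its cost is $(1+o(1))\,na^2/(2s)$, with the $o(1)$ independent of $a$. Since $B_n\le v_1n$, only bounded $a$ matter. Put
$$V(a)=v_2\pi_1\big(1-e^{-a\tilde f/\pi_1}\big)-\gamma a .$$

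*An upper bound.* Whp there are $\pi_1n+o(n)$ active agents, and the deviator has at most $a\sqrt n+n^{1/3}$ initial neighbors. For a set $J$ of these neighbors, the number of other agents linked to $J$ is binomial with mean $\pi_1n(1-e^{-|J|x^2})+o(n)$. A deviation of $n^{0.9}$ from the mean has probability at most $2e^{-cn^{0.8}}$, while there are $2^{O(\sqrt n)}$ sets $J$. So whichever links she ends up keeping,
$$B_n/n\le\max_{0\le a'\le a}V(a')+o(1), \tag{9}$$
uniformly over bounded $a$ and over $\tilde f$.

*Types $h\ge2$ abstain.* Benefits vanish unless the deviator's initial degree reaches $k\sim(\gamma/v_2)\sqrt n$. If $0<a\le\gamma/v_2-\varepsilon$, put $\zeta=a\sqrt n/k$. Chernoff's bound shows that this event has probability at most $(\zeta e^{1-\zeta})^k\le Ca^2e^{-c\sqrt n}$, so the payoff is negative. If $a\ge\gamma/v_2-\varepsilon$, then (9) bounds the payoff divided by $n$ by
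$$a\Big(v_2\tilde f-\gamma-\frac a{2s_2}\Big)+o(1).$$
By hypothesis this is negative for small $\varepsilon$ and large $n$.

*Type 1.* Suppose $|a-f|\le\varepsilon$. Expose neighborhoods as in Case 1 of Lemma 3. Except with probability $e^{-c\sqrt n}$, every link gives each of its ends $(fe^{-f^2/\pi_1}+O(\varepsilon))\sqrt n$ private contacts. Since $v_2fe^{-f^2/\pi_1}=\gamma+f/s_1$, formula (4) shows that for small $\varepsilon$ nothing is then severed.

The first two derivatives in $a$ of the probability of any realization of types and links are at most $Cn^2$ times that probability. Hence severing changes the payoff and its first two derivatives by $o(1)$. By (3), the payoff divided by $n$ converges in $C^2$ on this window to the strictly concave function $V(a)-a^2/(2s_1)$, uniformly in $\tilde f$.

The derivative of the limit at $a=\tilde f$ is $\Gamma(\tilde f)-\gamma$, which changes sign at $f$. By the intermediate value theorem there are $\tilde f_n\to f$ such that $a=\tilde f_n$ is the unique best response to $\tilde f_n$ within the window.

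Outside the window we use (9). At $\tilde f=f$, and for $a'\le a$,
$$V(a')-\frac{a^2}{2s_1}\le V(f)-\frac{f^2}{2s_1},$$
with equality only if $a=a'=f$. By compactness, all choices outside the window are strictly worse for large $n$. The profile is therefore a strict equilibrium.

The limiting payoff $V(f)-f^2/(2s_1)$ is positive, because it is the maximum, attained at $f>0$, of a strictly concave function vanishing at $0$. The active agents form an Erdős–Rényi graph with degrees of order $\sqrt n$, which is connected whp.

Finally, as $f\to0$, both $\Gamma'(f)$ and $\Gamma(f)/f$ tend to $v_2-1/s_1$. The inequality in the hypothesis, divided by $f$, becomes $v_2(s_1-2s_2)>1$ in the limit. With two types and $\tau_*<v_2<\tau_{\rm eq}$, this holds by Proposition 1. ∎

## References

Allmis, P., and L. P. Merlino (2023): "Homophily and Specialization in Networks," arXiv:2312.00457.

Arieli, I., L. Baumann, and W. Hann-Caruthers (2025): "Anonymous Network Formation," working paper.

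Bhawalkar, K., J. Kleinberg, K. Lewi, T. Roughgarden, and A. Sharma (2015): "Preventing Unraveling in Social Networks: The Anchored $k$-Core Problem," *SIAM Journal on Discrete Mathematics*, 29, 1452–1475.

Britton, T., M. Deijfen, and A. Martin-Löf (2006): "Generating Simple Random Graphs with Prescribed Degree Distribution," *Journal of Statistical Physics*, 124, 1377–1397.

Cabrales, A., A. Calvó-Armengol, and Y. Zenou (2011): "Social Interactions and Spillovers," *Games and Economic Behavior*, 72, 339–360.

Dasaratha, K. (2023): "Innovation and Strategic Network Formation," *Review of Economic Studies*, 90, 229–260.

Elliott, M., B. Golub, and M. V. Leduc (2022): "Supply Network Formation and Fragility," *American Economic Review*, 112, 2701–2747.

Golub, B., and Y. Livne (2010a): "Strategic Random Networks: Why Social Networking Technology Matters," arXiv:1004.0858.

Golub, B., and Y. Livne (2010b): "Strategic Random Networks," NET Institute Working Paper 10-21.

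Harkins, A. (2013): "Network Games with Perfect Complements," working paper.

Iannaccone, L. R. (1992): "Sacrifice and Stigma: Reducing Free-Riding in Cults, Communes, and Other Collectives," *Journal of Political Economy*, 100, 271–291.

Janson, S. (2009): "The Probability That a Random Multigraph Is Simple," *Combinatorics, Probability and Computing*, 18, 205–225.

Janson, S. (2010): "Asymptotic Equivalence and Contiguity of Some Random Graphs," *Random Structures and Algorithms*, 36, 26–45.

Janson, S., and M. J. Luczak (2007): "A Simple Solution to the $k$-Core Problem," *Random Structures and Algorithms*, 30, 50–62.

Pittel, B., J. Spencer, and N. Wormald (1996): "Sudden Emergence of a Giant $k$-Core in a Random Graph," *Journal of Combinatorial Theory, Series B*, 67, 111–151.
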